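# When the Liu–Storey Method with Nonmonotone Armijo Line Search Follows Steepest Descent on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo and Zhu studied the Liu–Storey (LS) conjugate gradient method with a nonmonotone Armijo-type line search. Its first trial step is proportional to $(1-c)/L_k$, where $c\in(\frac12,1)$ and $L_k$ estimates the Lipschitz constant of the gradient. We ask how far this method can move away from steepest descent run with the same step sizes. Let the objective be convex with an $L$-Lipschitz gradient, and put $\Lambda=(1-c)L/L_0$. If $\Lambda\le1$, the components of the gradients orthogonal to the search directions have total length at most $2\|g_0\|$, and the two trajectories stay within $\|g_0\|/L_0$ of each other at every iteration. When $L_k$ is the norm-quotient estimate, a bound $K\|g_0\|$ on this total length, with $K$ independent of the function, the starting point and the dimension, exists if and only if $\Lambda<2$. For $\Lambda>2$ the trajectories can separate by arbitrarily many initial step lengths, already in two variables.

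**AMS Subject Classification:** 90C25, 90C30, 65K05

**Key Words:** unconstrained optimization, Liu–Storey conjugate gradient, nonmonotone Armijo-type line search, steepest descent, convex function

## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in R^n,$$
where $f$ is differentiable with gradient $g$. Write $f_k=f(x^k)$, $g_k=g(x^k)$ and $y_k=g_{k+1}-g_k$. The LS method [6] starts with $d^0=-g_0$ and sets
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{-g_k^Td^k}\,d^k. \tag{1}$$

Grippo and Lucidi [4] made the related Polak–Ribière–Polyak (PRP) method globally convergent by backtracking from a multiple of $-g_k^Td^k/\|d^k\|^2$. Sun and Zhang [12] used steps of this form without a line search. Shi and Shen [10] treated the LS method, with a multiple $(1-c)/L_k$ built from an estimate $L_k$ of the Lipschitz constant $L$ of $g$. Luo and Zhu [7] combined this step with the nonmonotone rule of [3] and concluded that $\|g_k\|\to0$.

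This step has a simple geometric meaning. Put
$$r_k=\frac{g_k^Td^k}{\|d^k\|^2}\,d^k,\qquad e_k=g_k-r_k,\qquad h_k=\frac{\alpha_k\|d^k\|^2}{-g_k^Td^k}.$$
Then
$$x^{k+1}=x^k-h_kr_k=x^k-h_k(g_k-e_k), \tag{2}$$
and the first trial step of [7] is $h_k=(1-c)/L_k$. Thus each iteration is a gradient step from which the component $e_k$ orthogonal to $d^k$ has been removed. The natural sequence to compare it with is
$$\bar x^0=x^0,\qquad \bar x^{k+1}=\bar x^k-h_kg(\bar x^k). \tag{3}$$

In this paper we ask how much the conjugate gradient term changes over the whole run. How large can $\sum_k\|e_k\|$ and $\sup_k\|x^k-\bar x^k\|$ be?

Let $\Lambda=(1-c)L/L_0$. The usual analysis gives $\|e_k\|\le\Lambda\|g_k\|$. Summed over $k$, this is a multiple of $\sum_k\|g_k\|$, which may be arbitrarily large compared with $\|g_0\|$, or infinite. We show that for convex $f$ with an $L$-Lipschitz gradient much more is true.

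- If $\Lambda\le1$, then $\sum_k\|e_k\|\le2\|g_0\|$ and $\|x^k-\bar x^k\|<\|g_0\|/L_0$ for all $k$. In particular, if $L_0=L$, the LS iterates are never as far as one gradient step of size $1/L$, taken at $x^0$, from the iterates (3).
- For the norm-quotient estimate (E1) below, a uniform bound $\sum_k\|e_k\|\le K\|g_0\|$ holds if and only if $\Lambda<2$.
- If $\Lambda>2$, there is no uniform bound on $\|x^k-\bar x^k\|$ in terms of the first step, even for $n=2$.

The upper bounds need neither strong convexity nor the existence of a minimizer.

The closest comparisons that we know are of two kinds. Das Gupta, Freund, Sun and Taylor [2] construct strongly convex examples on which the PRP and Fletcher–Reeves methods with exact line search do no better than steepest descent. Those are statements about particular functions, while our upper bounds hold for every function in the class. For momentum methods, Kovachki and Stuart [5] compare the iterates with a rescaled gradient flow on finite time intervals when the step is small. Romano, Zaffran and Tibshirani [9, Lemma A.3] bound the distance to a gradient descent path by a quantity that grows with the sum of the step sizes. We know of no earlier bound for a nonlinear conjugate gradient method that is uniform in the number of iterations and in the conditioning.

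Section 2 states the algorithm and some identities for one step. Section 3 proves the upper bounds, and Section 4 shows that the threshold $2$ is sharp.

## 2. Nonmonotone Armijo-Type Line Search

We use one assumption throughout.

**Assumption H.** The function $f$ is convex on $R^n$, and $\|g(u)-g(v)\|\le L\|u-v\|$ for all $u,v\in R^n$.

It implies [8, Theorem 2.1.5]
$$f(u)\ge f(v)+g(v)^T(u-v)+\frac1{2L}\|g(u)-g(v)\|^2. \tag{4}$$
Adding (4) to the same inequality with $u$ and $v$ exchanged gives
$$\|g(u)-g(v)\|^2\le L\,(g(u)-g(v))^T(u-v). \tag{5}$$
Hence $x\mapsto x-hg(x)$ is nonexpansive for $0\le h\le2/L$.

Let $L_0>0$ and $\delta_k=x^{k+1}-x^k$. The two estimates of [7] are
$$L_{k+1}=\max\Big(L_k,\frac{\|y_k\|}{\|\delta_k\|}\Big), \tag{E1}$$
$$L_{k+1}=\max\Big(L_k,\frac{\delta_k^Ty_k}{\|\delta_k\|^2}\Big). \tag{E2}$$
Both satisfy $L_0\le L_k\le\max(L_0,L)$.

**Line search** [7]. Fix $\mu\in(0,\frac12)$, $\rho\in(0,1)$, $c\in(\frac12,1)$ and an integer $M\ge0$. We allow any integers $0\le m(k)\le\min(k,M)$. Put
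$$s_k=-\frac{1-c}{L_k}\cdot\frac{g_k^Td^k}{\|d^k\|^2}.$$
The step $\alpha_k$ is the first of $s_k,s_k\rho,s_k\rho^2,\dots$ for which the point and direction given by (1) satisfy
$$\max_{0\le j\le m(k)}f_{k-j}-f_{k+1}\ge-\mu\alpha_kg_k^Td^k,\qquad g_{k+1}^Td^{k+1}\le-c\|g_{k+1}\|^2. \tag{6}$$

**Algorithm.**

*Step 0.* Take $x^0\in R^n$ and $L_0>0$, and put $d^0=-g_0$, $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Find $\alpha_k$ by the line search, and compute $x^{k+1}$ and $d^{k+1}$ from (1).

*Step 3.* Compute $L_{k+1}$ from (E1) or (E2), increase $k$ by one, and return to Step 1.

We write the proofs for an infinite run. If the Algorithm stops, they apply to the steps taken.

When a single iteration is discussed, we omit the index $k$ and write $+$ for $k+1$. Let $\Pi$ be the orthogonal projector onto the complement of $d$, so that $e=\Pi g$. By (6), $a=\|r\|$ is positive. Define
$$t=\frac{\|e\|}{a},\quad Y=\frac{\|y\|}{a},\quad p=-\frac{y^Tr}{a^2},\quad q=\frac{\|\Pi y\|}{a},\quad \xi=\frac{g_+^Ty}{a^2},$$
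$$A=1-p,\quad B=\frac{\|\Pi g_+\|}{a},\quad H=Lh-p,\quad \sigma=(2p-Y^2)a^2 .$$
Thus $Y^2=p^2+q^2$ and $B\le t+q$. Since $d/(g^Td)=r/a^2$, the LS formula reads
$$-d_+=g_++\xi r. \tag{7}$$
Applying $\Pi_+$ gives $e_+=-\xi\Pi_+r$. Therefore
$$\|e_+\|\le\|d_++g_+\|=|\xi|a\le Y\|g_+\|. \tag{8}$$

**Lemma 2.1.** *Assume H. A trial step with $Y\le1-c$ satisfies (6). Consequently the Algorithm is well defined, and*
$$\frac{\rho(1-c)}{\max(L,L_0)}\le h_k\le\frac{1-c}{L_k}\le\frac{\Lambda}{L}.$$
*If $L_0\ge L$, then $h_k=(1-c)/L_0$ for all $k$.*

*Proof.* The second test in (6) follows from $\|d_++g_+\|\le Y\|g_+\|$. By convexity,
$$f-f_+\ge h\,g_+^Tr=hAa^2\ge c\,ha^2\ge-\mu\alpha g^Td,$$
which gives the first. Since $Y\le Lh$, every trial with $h\le(1-c)/L$ is accepted. The remaining statements follow. □

**Lemma 2.2.** *Assume H, and put $\Gamma=A(A+\xi)+B^2$. Then*
$$\|d_+\|^2=a^2\big((A+\xi)^2+B^2\big),\qquad -g_+^Td_+=a^2\Gamma,\qquad \|e_+\|=\frac{a^2|\xi|B}{\|d_+\|}, \tag{9}$$
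$$|\xi-Y^2+p|\le qt,\qquad \|g\|^2-\|g_+\|^2=a^2(Y^2-2\xi)=\sigma-2y^Te, \tag{10}$$
$$0\le p\le Y\le Lh\le\Lambda,\qquad Y^2\le Lh\,p,\qquad q^2\le pH. \tag{11}$$

*Proof.* We have $g_+=Ar+\Pi g_+$ and $-d_+=(A+\xi)r+\Pi g_+$, which gives the first two identities in (9). The number $\|e_+\|\|d_+\|$ is the area of the parallelogram spanned by $g_+$ and $d_+$. By (7), this equals the area spanned by $g_+$ and $\xi r$, which gives the third.

Expanding $g_+=r+e+y$ gives $\xi=Y^2-p+y^Te/a^2$, and $|y^Te|\le qta^2$. Together with $g=g_+-y$, this proves (10). Finally, (11) follows from (5) and $\delta=-hr$. □

## 3. Deviation of the Algorithm from Steepest Descent

For $\Lambda\le1$, the deviation $e_{k+1}$ can be charged directly to the decrease of the gradient norm.

**Lemma 3.1.** *Assume H and $\Lambda\le1$. Then*
$$\|e_{k+1}\|\le\tfrac12\big(\|g_k\|-\|g_{k+1}\|\big)+\tfrac34\|e_k\|.$$

*Proof.* Put $b=\|g\|-\|g_+\|$. By (11), $Y^2\le p$, so $q^2\le p(1-p)\le\frac14$.

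Suppose first that $\xi>0$. Then (10) gives $\xi\le t/2$ and $\|g_+\|^2\le\|g\|^2+2\xi a^2$. Hence $-b\le\xi a$. By (8),
$$\|e_+\|-\tfrac12b\le\tfrac32\xi a\le\tfrac34\|e\|.$$

Now suppose that $\xi\le0$. Then $|\xi|\le p-p^2+qt\le(1+2t)/4$. Also $\|g_+\|^2+|\xi|a^2=g_+^Tg\le\|g_+\|\|g\|$, so
$$|\xi|a^2\le b\|g_+\|. \tag{12}$$
From (7) we obtain
$$\|g_+\|^2=-g^Td_+=-(r+e)^Td_+\le a^2\big(|A+\xi|+tB\big).$$
By (9) and the triangle inequality in $R^2$,
$$\|g_+\|\sqrt{2B}\le\sqrt{\|g_+\|^4/a^2+a^2B^2}\le\|d_+\|+taB\le(1+t)\|d_+\|.$$
Combining this with (9), (12) and $2B\le1+2t\le(1+t)^2$ gives
$$\|e_+\|\le b(1+t)\sqrt{B/2}\le\tfrac12b(1+t)^2 .$$
Since also $\|e_+\|\le a(1+2t)/4$, we conclude that
$$\|e_+\|-\tfrac12b\le\frac{t(2+t)}{(1+t)^2}\|e_+\|\le\frac{(1+2t)(2+t)}{4(1+t)^2}\,ta\le\tfrac9{16}\|e\|. \qquad\square$$

As $\Lambda$ approaches $2$, the term $\sigma$ in (10) can be too small to absorb $2y^Te$ within one step. We therefore link two consecutive steps. Summing (4) over several iterates is a standard device in performance estimation [13]. Here it is useful because the LS formula determines the sign of $y_k^Tr_{k+1}$.

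When $\xi>0$, put
$$\eta=\frac{\xi}{1+\xi},\qquad W=\eta\,y^Tr_+ .$$

**Lemma 3.2.** *Assume H and $\Lambda\le2$. If $\xi>0$, then*
$$y_+^Te_+\le\eta(\sigma+\sigma_+)-H_+W+\eta\,q_+a_+\|e\|. \tag{13}$$

*Proof.* Add (4) for the pairs $(u,v)=(x^k,x^{k+1})$, $(x^{k+1},x^{k+2})$ and $(x^{k+2},x^k)$. This gives
$$0\ge h\,y^Tr+h_+(y+y_+)^Tr_++\frac1L\big(\|y\|^2+\|y_+\|^2+y^Ty_+\big).$$
Multiply by $L$ and use $Lh\le2$ and $Lh_+\le2$. We get
$$y^Ty_+\le\sigma+\sigma_+-Lh_+\,y^Tr_+.$$
Since $\Pi_+y_+=y_++p_+r_+$, it follows that
$$y^T\Pi_+y_+\le\sigma+\sigma_+-H_+\,y^Tr_+.$$
Next, substituting $r=g_+-y-e$ in $e_+=-\xi\Pi_+r$ gives $e_+=\eta\,\Pi_+(y+e)$. Take the inner product with $y_+$ and use $e^T\Pi_+y_+\le q_+a_+\|e\|$. □

Call a step *regular* if $Y\le\frac12$. By (8), a regular step gives $\|e_+\|\le\frac12\|g_+\|$, so
$$t_+\le1/\sqrt3<0.6. \tag{14}$$

**Lemma 3.3.** *Assume H and $\Lambda\le2$, and consider a regular step with $\xi>0$.*

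*(a) If $t\le0.6$, then*
$$2\eta\le0.6,\qquad t_+\le0.2,\qquad \eta a_+\le a/2,\qquad 2W\ge\|e_+\|^2.$$

*(b) If $t\le0.2$, then*
$$2\eta\le0.38,\qquad p\le0.35,\qquad W\ge\|e_+\|^2,\qquad \eta^2a_+^2\le1.8\,W.$$
*Moreover, either $H\ge0.65$ or $\eta a_+\le H\|e\|$.*

*Proof.* We have $p,q\le\frac12$ and $Y^2\le\min(\frac14,2p)$. Hence (10) gives
$$\xi\le\tfrac t2+\tfrac18,\qquad A\ge\xi+\tfrac34-\tfrac t2,\qquad A\ge\tfrac12,\qquad B\le t+\tfrac12.$$
By (7), $-y^Td_+=a^2A\xi$. By (9), $r_+=-a^2\Gamma d_+/\|d_+\|^2$. So, with $E=a^4\xi^2/\|d_+\|^2$,
$$W=\frac{A\Gamma}{1+\xi}E,\qquad \|e_+\|^2=B^2E,\qquad \eta^2a_+^2=\frac{\Gamma}{A(1+\xi)}W,\qquad t_+=\frac{\xi B}{\Gamma}. \tag{15}$$
Also $a_+^2\le\|g_+\|^2\le(1+2\xi)\|g\|^2$ by (10), whence
$$\eta a_+\le\xi a\sqrt{1+t^2}. \tag{16}$$

(a) Here $\xi\le0.425$, $A\ge\xi+0.45$ and $B\le1.1$. Thus $2\eta\le0.6$, and (16) gives $\eta a_+\le a/2$. Since $\Gamma\ge2B\sqrt{A(A+\xi)}$,
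$$t_+\le\frac{\xi}{2\sqrt{(\xi+0.45)(2\xi+0.45)}}\le\frac{0.425}{2\sqrt{0.875\cdot1.3}}<0.2 .$$
Finally, $A/(1+\xi)\ge0.45$ and $\Gamma\ge A^2+B^2\ge1.2B^2$. So (15) gives $W\ge0.54\|e_+\|^2$.

(b) Here $\xi\le0.225$, $A\ge\xi+0.65$ and $B\le0.7$. Thus $2\eta\le0.38$ and $p\le0.35$. We have $A/(1+\xi)\ge0.65$ and $\Gamma\ge1.8B^2$, so $W\ge\|e_+\|^2$. Also
$$\frac{\Gamma}{A(1+\xi)}\le1+\frac{B^2}{A}\le1.8,$$
so $\eta^2a_+^2\le1.8\,W$.

For the last statement, note that $p>0$ because $y\ne0$. By (10),
$$0<\xi\le qt+q^2-pA.$$
If $q\le1.05p$, the right side is at most $p\,(0.21+1.1025\cdot0.35-0.65)<0$, which is impossible. Hence $q>1.05p$ and $H\ge q^2/p\ge1.05q$. If $H<0.65$, then $q^2\le pH\le pA$, so $\xi\le qt$. Then (16) gives $\eta a_+\le1.02\,q\|e\|\le H\|e\|$. □

**Lemma 3.4.** *There is an absolute constant $C_0\ge1$ with the following property. Assume H and $\Lambda<2$, and let the steps $m,\dots,l-1$ be regular. Then*
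$$\|g_l\|\le C_0\|g_m\|,\qquad \sum_{k=m}^{l}\|e_k\|\le\frac{C_0}{2-\Lambda}\|g_m\|.$$

*Proof.* A regular step increases $\|g_k\|$ by a factor of at most $\frac32$, and $\|e_k\|\le\|g_k\|$. So we may assume that $l>m+3$, and it suffices to bound the terms with $k\ge m+3$. By (14) and Lemma 3.3(a), $t_k\le0.6$ for $m<k\le l$. If also $k\ge m+2$ and $\xi_{k-1}>0$, then $t_k\le0.2$.

For $m+2\le k<l$ define
$$\Psi_{k+1}=\begin{cases}\frac32a_{k+1}\|e_{k+1}\|,&\xi_k\le0,\\[2pt] 2\eta_k\sigma_k+\frac12a_k\|e_k\|,&\xi_k>0,\ \xi_{k-1}\le0,\\[2pt] 2\eta_k\sigma_k+H_k\|e_k\|^2,&\xi_k>0,\ \xi_{k-1}>0,\end{cases}$$
and put $V_k=\|g_k\|^2+\Psi_k$ for $m+3\le k\le l$.

We have $0\le\sigma_k\le a_k^2$, $0\le H_k\le2$ and $\|g_{k+1}\|\ge a_k/2$. Thus $0\le\Psi_{k+1}\le4\|g_{k+1}\|^2$. Together with (14), this gives
$$\|g_k\|^2\le V_k\le5\|g_k\|^2\le9a_k^2. \tag{17}$$
We claim that, for $m+3\le k<l$,
$$V_k-V_{k+1}\ge\begin{cases}|\xi_k|a_k^2/4,&\xi_k\le0,\\ \sigma_k/50,&\xi_k>0.\end{cases} \tag{18}$$
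We omit the index $k$ and write $-$ for $k-1$.

*Case 1: $\xi\le0$.* Put
$$\Delta=\|g\|^2-\|g_+\|^2=a^2(Y^2+2|\xi|),\qquad \tau=\frac{|\xi|}{1-Y}.$$
By (8), $\|d_+\|\ge(1-Y)\|g_+\|$. So (9) gives $a_+\|e_+\|\le\tau a^2B$.

Since $\|g\|\le1.2a$ and $|\xi|a^2=-g^Ty-\|y\|^2$, we have $|\xi|\le Y(1.2-Y)\le0.36$. It follows that $\tau\le1$. It also follows that $Y^2\ge Y|\xi|/1.2$, so
$$\Delta\ge\tau a^2(1-Y)\Big(2+\frac{Y}{1.2}\Big)\ge1.2\,\tau a^2 .$$
If $\xi_->0$, then $B\le0.7$ and $\Psi_+\le\frac78\Delta$. If $\xi_-\le0$, then
$$\Psi_+\le\tfrac32\tau a^2\big(\tfrac12+t\big)\le\tfrac58\Delta+\Psi.$$
In both cases $V-V_+\ge\Delta/8\ge|\xi|a^2/4$.

*Case 2: $\xi>0$ and $\xi_-\le0$.* We have $2y^Te\le a\|e\|$. By (10) and Lemma 3.3(a),
$$V_+-V\le-\sigma+a\|e\|+0.6\,\sigma+\tfrac12a\|e\|-\tfrac32a\|e\|=-0.4\,\sigma .$$

*Case 3: $\xi>0$ and $\xi_->0$.* Apply (13) to step $k-1$ and use $2\eta_-\le0.6$. This gives
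$$2y^Te\le0.6\,\sigma+2\eta_-\sigma_--2HW_-+R,\qquad R=2\eta_-qa\|e_-\|.$$
We show that
$$2y^Te\le0.6\,\sigma+\Psi-H\|e\|^2. \tag{19}$$

Suppose that $\xi_{k-2}\le0$. Lemma 3.3(a) and $q\le\frac12$ give $R\le\frac12a_-\|e_-\|$ and $2W_-\ge\|e\|^2$. So (19) holds.

Suppose that $\xi_{k-2}>0$. Then Lemma 3.3(b) applies to step $k-1$ and gives $W_-\ge\|e\|^2$. It remains to prove
$$R\le HW_-+H_-\|e_-\|^2.$$
This is immediate if $\eta_-a\le H_-\|e_-\|$, because $q\le\frac12$. Otherwise $H_-\ge0.65$. Lemma 3.3(b) also applies to step $k$, so $q^2\le pH\le0.35H$. Hence
$$(\eta_-qa)^2\le0.63\,HW_-\le H_-HW_-,$$
and the arithmetic-geometric mean inequality gives the bound on $R$. This proves (19).

By (10), (19) and $2\eta\le0.38$,
$$V_+-V=-\sigma+2y^Te+2\eta\sigma+H\|e\|^2-\Psi\le-0.02\,\sigma .$$
This completes the proof of (18).

If $\xi>0$, then (10) and (11) give $\xi\le\frac t2+p$ and $\sigma\ge(2-\Lambda)pa^2$. Thus, for either sign of $\xi$, (8), (17) and (18) yield
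$$\|e_{k+1}\|\le\tfrac12\|e_k\|+\frac{50}{2-\Lambda}\cdot\frac{V_k-V_{k+1}}{a_k}\le\tfrac12\|e_k\|+\frac{300}{2-\Lambda}\big(\sqrt{V_k}-\sqrt{V_{k+1}}\big).$$
Summing gives
$$\sum_{k=m+3}^l\|e_k\|\le2\|e_{m+3}\|+\frac{600}{2-\Lambda}\sqrt{V_{m+3}}.$$
Also $\|g_l\|^2\le V_l\le V_{m+3}\le5\|g_{m+3}\|^2$. The lemma follows. □

**Theorem 3.1.** *Assume H, and let $\{\bar x^k\}$ be given by (3). Then*
$$\sum_{k\ge0}\|e_k\|\le K\|g_0\|,\qquad \sup_{k\ge0}\|x^k-\bar x^k\|\le K\,\frac{1-c}{L_0}\|g_0\| \tag{20}$$
*in each of the following cases.*

*(a) $\Lambda\le1$ and either estimate is used. Here $K=2$.*

*(b) $\Lambda<2$ and (E1) is used. Here $K=C(c)/(2-\Lambda)$, where $C(c)$ depends only on $c$.*

*Proof.* In both cases $h_k\le2/L$, so the map $x\mapsto x-h_kg(x)$ is nonexpansive. By (2) and (3),
$$\|x^{k+1}-\bar x^{k+1}\|\le\|x^k-\bar x^k\|+h_k\|e_k\|.$$
Hence the second bound in (20) follows from the first.

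(a) Since $e_0=0$, Lemma 3.1 gives, for every $l$,
$$\sum_{k\le l}\|e_k\|\le\tfrac12\|g_0\|+\tfrac34\sum_{k\le l}\|e_k\|.$$

(b) Suppose that step $k$ is not regular. By (E1),
$$L_{k+1}\ge\frac{Y_k}{h_k}>\frac{L_k}{2(1-c)}.$$
On the other hand, $\frac12<Y_k\le Lh_k\le\Lambda L_0/L_k$, so $L_k<4L_0$. Since $2(1-c)<1$, the number of steps that are not regular is at most
$$J=1+\frac{\log4}{-\log(2-2c)}.$$
Each of them increases the gradient norm by a factor of at most $1+\Lambda<3$. They divide the indices into at most $J+1$ blocks to which Lemma 3.4 applies, with $l\to\infty$ in the last block. The gradient norm at the start of each block is at most $(3C_0)^J\|g_0\|$. So we may take $C(c)=(J+1)C_0(3C_0)^J$. □

The theorem also controls which solution the Algorithm selects.

**Corollary 3.1.** *(a) In either case of Theorem 3.1, suppose that $f$ has a minimizer. Then $\{x^k\}$ and $\{\bar x^k\}$ converge to minimizers whose distance is at most $K(1-c)\|g_0\|/L_0$.*

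*(b) Let $f(x)=\sum_i\log(1+\exp(-z_i^Tx))$, where the finitely many inequalities $z_i^Tx\ge1$ are consistent, and let $\hat x$ be their solution of least norm. Let $Z$ be the matrix with columns $z_i$. If $L_0\ge\|Z\|_2^2/4$, then $x^k/\|x^k\|\to\hat x/\|\hat x\|$.*

*Proof.* (a) We use the standard quasi-Fejér argument [1]. For any minimizer $x^*$, (5) gives
$$\|x^k-h_kg_k-x^*\|^2\le\|x^k-x^*\|^2-h_k(2/L-h_k)\|g_k\|^2.$$
By (2) and (20), $\|x^k-x^*\|$ converges. By Lemma 2.1, $h_k(2/L-h_k)$ is bounded away from zero, so $g_k\to0$. Thus a cluster point is a minimizer, and the whole sequence converges to it. The same argument applies to $\{\bar x^k\}$, and (20) bounds the distance between the limits.

(b) Assumption H holds with $L=\|Z\|_2^2/4$. By Lemma 2.1, $h_k$ is a constant smaller than $2/L$. For gradient descent with such a step on this function, Soudry et al. [11, Theorem 3] prove that $\|\bar x^k\|\to\infty$ and $\bar x^k/\|\bar x^k\|\to\hat x/\|\hat x\|$. By (20), $x^k-\bar x^k$ is bounded. □

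## 4. Sharpness of the Threshold

Multiplying $f$, $L$ and $L_0$ by the same positive number changes neither the iterates nor $\Lambda$. So in this section we take $L_0=1-c$ and $L=\Lambda$. Subscripts on $x$ denote coordinates. Put $\varepsilon=(1-c)/4$.

**Lemma 4.1.** *Let $f(x)=x_1+\Phi(x_2,\dots,x_n)$ satisfy H, with $\|\nabla\Phi\|\le\varepsilon$ everywhere. Then, for either estimate, the Algorithm accepts every first trial step, $L_k=L_0$ and $h_k=1$. Moreover, $x_1^k$ is strictly decreasing.*

*Proof.* Suppose that $L_k=L_0$ and $\|e_k\|\le\frac12\|g_k\|$, as is true for $k=0$. Then $a_k\ge\frac12$. Any two gradients differ by at most $2\varepsilon$, so the first trial has $Y\le4\varepsilon=1-c$. It is accepted by Lemma 2.1.

Since $\|y_k\|/\|\delta_k\|=Y\le L_0$, the estimate does not change. By (8), $\|e_{k+1}\|\le\frac12\|g_{k+1}\|$, which completes the induction. Finally, $\|g_k\|<2$, so the first coordinate of $r_k$ is at least $1-\|e_k\|>0$. □

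**Theorem 4.1.** *Fix the parameters of the line search, either estimate, and a number $K>0$.*

*(a) If $\Lambda\ge2$, there are a dimension $n$, a function satisfying H that has a minimizer, and a starting point such that $\sum_k\|e_k\|>K\|g_0\|$.*

*(b) If $\Lambda>2$, there is such an example with $n=2$ in which $\sup_k\|x^k-\bar x^k\|>K(1-c)\|g_0\|/L_0$ as well.*

*In particular, for (E1), the first bound in (20) holds with a constant independent of $f$, $x^0$ and $n$ if and only if $\Lambda<2$.*

*Proof.* The functions below are separable and contain linear terms. Each required inequality is witnessed by finitely many iterations. The linear terms can then be changed outside a bounded interval so that $f$ becomes coercive, while H and those iterations are preserved. So we may ignore the requirement that a minimizer exist.

(a) Let $\vartheta=\varepsilon/\sqrt{n-1}$, and define $\phi$ by $\phi'(s)=\max(-\vartheta,\min(\vartheta,2s))$. Put
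$$f^{(i)}(x)=x_1+\sum_{2\le j\le i}\phi(x_j)+\vartheta\sum_{j>i}x_j,\qquad 1\le i\le n.$$
These functions have $2$-Lipschitz gradients and satisfy Lemma 4.1. For $f^{(i)}$, the gradients and directions depend only on $x_2^0,\dots,x_i^0$. If one of the runs considered below has $\sum_k\|e_k\|=\infty$, we are done. So assume that all these sums are finite.

Let $T(s)=s-\phi'(s)$. In the run for $f^{(i)}$, (2) gives
$$|x_j^{k+1}-T(x_j^k)|\le\|e_k\|,\qquad 2\le j\le i. \tag{21}$$
The map $T$ equals $-s$ on $I=[-\vartheta/2,\vartheta/2]$. Outside $I$ it is a shift by $\vartheta$ towards $I$. Hence it preserves the $1$-Lipschitz function $\psi(s)=\operatorname{dist}(s,\vartheta\mathbb Z)$.

We first show that $x_j^k\to0$ for $2\le j\le i$. By (21), $\psi(x_j^k)$ converges and $\operatorname{dist}(x_j^k,I)\to0$. Therefore $|x_j^k|$ converges and $x_j^{k+1}+x_j^k\to0$.

Write $g_k=v+o_k$, where $v\ne0$ is the constant part belonging to the linear coordinates. Then $o_{k+1}+o_k\to0$, and $\|o_k\|$ has a limit $\omega$. Since $r_k-g_k\to0$,
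$$\xi_k\to\frac{2\omega^2}{\|v\|^2+\omega^2},\qquad B_k\to\frac{2\omega\|v\|}{\|v\|^2+\omega^2}.$$
The directions are bounded, $a_k\ge\frac12$ and $e_k\to0$. So the last identity in (9) forces $\omega=0$, as claimed.

We now choose the starting coordinates one at a time, together with indices $0=k_2<k_3<\dots<k_{n+1}$. Suppose that $x_2^0,\dots,x_{i-1}^0$ and $k_i$ have been chosen. In the run for $f^{(i-1)}$, the $i$-th coordinate of every direction is $\vartheta$ times its first coordinate. Hence $x_i^k$ is strictly decreasing. Choose $x_i^0$ so that $x_i^{k_i}=\vartheta/2$.

Since $\phi'=\vartheta$ on $[\vartheta/2,\infty)$, the runs for $f^{(i-1)}$ and $f^{(i)}$ agree up to index $k_i$. In the latter run, choose $k_{i+1}>k_i$ with $|x_i^{k_{i+1}}|\le\vartheta/4$. Between these two indices, $\psi(x_i^k)$ falls from $\vartheta/2$ to at most $\vartheta/4$. By (21),
$$\sum_{k_i\le k<k_{i+1}}\|e_k\|\ge\vartheta/4 .$$
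The run for $f^{(n)}$ contains all these stages. It therefore has $\sum_k\|e_k\|\ge\varepsilon\sqrt{n-1}/4$, while $\|g_0\|<2$. Take $n$ large.

(b) For $p\in(0,\frac12)$ put
$$z=\sqrt{\frac{p}{(2-p)(1-2p)}},\qquad w=(1-2p)z,\qquad \lambda=\frac{2(1-p^2)}{1-2p}.$$
Take $p$ so small that $\lambda\le\Lambda$ and $4z\le\varepsilon$. Since $z^2\ge p/2$ and $13z^2<1$, the intermediate value theorem gives $u\in(z,4z)$ with
$$(u-z)^2=2p\,(1+u^2-uz+z^2). \tag{22}$$
Let $\Phi'$ be the odd function that interpolates linearly between the points $(0,0)$, $(z/\lambda,z)$ and $(z/\lambda+u,u)$, and is constant afterwards. Its slopes lie in $[0,\lambda]$. So $f(x)=x_1+\Phi(x_2)$ satisfies Lemma 4.1.

Start from $x_2^0=z/\lambda+u$. Then $g_0=(1,u)$, $x_2^1=z/\lambda$ and $g_1=(1,z)$. By (7),
$$-(1+u^2)\,d^1=\big(1+u^2-uz+z^2,\ z(1+uz)\big).$$
By (22), this is a positive multiple of $(1,w)$.

Suppose that $x_2^k=\pm z/\lambda$ and that $-d^k$ is a positive multiple of $(1,\pm w)$. We have
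$$1+zw=\frac2{2-p},\qquad 1+w^2=\frac{2(1-p^2)}{2-p},$$
so $r_k=(1,\pm w)/(1-p^2)$. Since $w/(1-p^2)=2z/\lambda$, it follows that $x_2^{k+1}=\mp z/\lambda$. Moreover,
$$\xi_k=\frac{2z^2}{g_k^Tr_k}=\frac{p(1-p^2)}{1-2p},\qquad -d^{k+1}=\frac{1-p}{1-2p}\,(1,\mp w).$$
Thus the pattern persists for all $k\ge1$.

From the second step on, the first coordinate of $x^k$ decreases by $1/(1-p^2)$ per step. That of $\bar x^k$ decreases by $1$. Hence
$$\|x^k-\bar x^k\|\ge\frac{(k-1)p^2}{1-p^2}\to\infty .$$
Also, $\|e_k\|$ equals a positive constant for $k\ge1$. This proves (b).

The last assertion follows from (a) and Theorem 3.1(b). □

Two cases are not decided here. For the estimate (E2), we have proved (20) for $\Lambda\le1$ and its failure for $\Lambda\ge2$, but nothing in between. At $\Lambda=2$, we have shown that the first bound in (20) fails, but we do not know whether the second does.
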